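# Planted clique lower bounds for clustering many equal Gaussian groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ points in $\mathbb R^p$ drawn from $K$ equally likely isotropic Gaussian groups of expected size $m=n/K$, with random centres at distance $\Delta$. The quantities $K$, $m$, $p$ grow polynomially with $n$, and $\eta>0$ is arbitrary. Under the planted clique conjecture, if $m^{5+\eta}\le\min(n,p)$, no polynomial-time method finds a constant fraction of the groups when $\Delta^2\le\sqrt p/\log^3n$. Single linkage matches this up to logarithms, whereas exact K-means succeeds at a polynomially smaller separation. Under the partite hypergraph version of the conjecture, if $p\ge n\sqrt K$, the same holds when $\Delta^2\le n^{-\eta}\min\{\sqrt p,\,K^{3/4}\sqrt{p/n}\}$. This second bound gives a polynomial gap for every polynomial $K$. It is tight up to $n^{\eta+o(1)}$ for $K\ge n^{2/3}$, and is not matched by known algorithms for smaller $K$.

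We observe $X_1,\dots,X_n\in\mathbb R^p$ and look for the partition $\mathcal G=\{G_k\}_{k\le K}$ that generated them.

## $(\alpha)$ - Balanced Gaussian model

Draw independent uniform labels $k_a\in[K]$ and set $G_k:=\{a:k_a=k\}$. With all variables independent, let

$$X_a=\mu_{k_a}+E_a,\qquad \mu_k\sim\mathcal N(0,\varepsilon I_p),\qquad E_a\sim\mathcal N(0,I_p),\qquad \varepsilon:=\frac{\Delta^2}{2p}.$$

**Two quantities drive the results:**

- the group size $m:=n/K$;
- the normalized separation $\theta:=\Delta^2/\sqrt p$.

Throughout, $n\to\infty$, $n^{c_0}\le K\le n^{1-c_0}$ and $n^{c_0}\le p\le n^{1/c_0}$ for a fixed $c_0>0$. With high probability, all groups then have size $(1+o(1))m$ and all centres are at mutual distance $(1+o(1))\Delta$.

### Definition

A partition $\widehat{\mathcal G}$ **$\delta$-captures** a set $G$ if one of its parts $P$ satisfies $|P\cap G|\ge\delta m$ and $|P|\le m/\delta$.

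Clustering is **hard** if, for every polynomial-time estimator and every $\delta\in(0,1)$, the expected fraction of $\delta$-captured groups tends to $0$.

Hardness excludes exact recovery. It also excludes labelling a constant fraction of the points correctly. Indeed, if all groups have size at most $2m$, any matching of parts to groups is correct on a fraction of the points at most $3\delta$ plus twice the captured fraction.

## Can the separation be lowered in polynomial time?

Take $p\ge n$. Exact recovery is known in the following cases.

- Exact K-means, with no known polynomial-time implementation, succeeds when
$$\Delta^2\gtrsim\sqrt{K\log n}\,\sqrt{p/n}+\log n. \tag{1}$$
$\to$ Even et al. [2024]. This agrees, up to logarithms, with the detection bound of Banks et al. [2016].
- Convex, corrected K-means succeeds when
$$\Delta^2\gtrsim K\sqrt{p/n}. \tag{2}$$
$\to$ Royer [2017], who sets this rate against that detection bound and asks whether it is optimal.
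- Single linkage succeeds when
$$\Delta^2\gtrsim\sqrt{p\log n}. \tag{3}$$
$\to$ see Even et al. [2024].

The guarantees (1) and (3) also hold for $p<n$ in our growth regime.

Is the gap between (1) and the better of (2), (3) real?

$\to$ Lesieur et al. [2016] and Banks et al. [2016] conjecture a hard phase.

$\to$ Even et al. [2024, 2025] and Carpentier and Verzelen [2026] prove lower bounds against low-degree polynomials.

$\to$ Reductions, which apply to all efficient algorithms, are known for one small planted block [Ma and Wu, 2015], for sparse centres [Brennan and Bresler, 2020], and for very anisotropic components [Bruna et al., 2021].

$\to$ For graphs, Kothari et al. [2023] give a reduction when planted cliques cover most of the vertices. When the cliques cover all of them, their evidence is a low-degree bound.

We know of no earlier reduction for equal isotropic groups. The results below provide two.

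## Hardness assumptions

A test has *advantage* $|\mathbf P_0(\text{accept})-\mathbf P_1(\text{accept})|$. Algorithms are randomized and may depend on the problem sizes. As usual for reductions to Gaussian problems, they can compute with real numbers and sample Gaussian variables.

**(PC) Planted clique.** Fix $\eta>0$ and let $s\le N^{1/2-\eta}$. Every polynomial-time test has vanishing advantage between $G(N,1/2)$ and the same graph with a clique planted on $s$ random vertices.

**(HPC) Partite hypergraph planted clique** [Brennan and Bresler, 2020]. Fix $d\ge2$ and $\eta>0$. Take $D\to\infty$ parts of $r\ge D^{1+\eta}$ vertices each, and include every $d$-subset as a hyperedge independently with probability $1/2$. Every polynomial-time test has vanishing advantage between this hypergraph and the one in which a clique is planted on one random vertex from each part.

## "Many groups" regime

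### Theorem 1

Assume (PC). Let $n_0:=\min(n,p)$, suppose $m^3\le n_0$, and fix $\eta>0$. Clustering in $(\alpha)$ is hard when

$$\Delta^2\le\frac{\sqrt p}{\log^3n}\,\min\Big\{1,\ \frac{n_0^{1/4-\eta}}{m^{5/4}}\Big\}. \tag{4}$$

In particular, if $m^{5+\eta}\le n_0$, it is hard when $\Delta^2\le\sqrt p/\log^3n$.

Take-away: under (PC), for $p\ge n$ and $K\ge n^{4/5+\eta}$, no efficient method improves on single linkage by more than logarithms. Exact K-means improves on it by a factor of order $\sqrt m$.

## "Any number of groups" regime

### Theorem 2

Assume (HPC) and $p\ge m\,n^{c_0}$. Fix $\eta>0$ and let $g:=\min\{m,\sqrt K,(p/m)^{1/3}\}$. Clustering in $(\alpha)$ is hard when

$$\Delta^2\le n^{-\eta}\sqrt{pg/m}. \tag{5}$$

In particular, if $p\ge n\sqrt K$, it is hard when $\Delta^2\le n^{-\eta}\min\{\sqrt p,\ K^{3/4}\sqrt{p/n}\}$.

For $p\ge n\sqrt K$, and up to arbitrarily small powers of $n$, the values of $\Delta^2$ compare as follows.

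| | $K\le n^{1/2}$ | $n^{1/2}\le K\le n^{2/3}$ | $K\ge n^{2/3}$ |
|---|---|---|---|
| exact K-means succeeds above | $K^{1/2}\sqrt{p/n}$ | $K^{1/2}\sqrt{p/n}$ | $K^{1/2}\sqrt{p/n}$ |
| hard under (HPC) below | $K^{3/4}\sqrt{p/n}$ | $K^{3/4}\sqrt{p/n}$ | $\sqrt p$ |
| polynomial time succeeds above | $K\sqrt{p/n}$ | $\sqrt p$ | $\sqrt p$ |

NB: given the labels and centres, $(\alpha)$ is a case of the sub-Gaussian latent model of Royer [2017]. Both theorems therefore constrain every efficient method for that model.

## How can a reduction hide a full partition?

The natural plan is to plant $K-1$ groups and let the clique supply the last one. This fails when the groups cover all points, because the last group is then known by elimination.

We let the reduction know *all* the labels instead, and hide a second explanation of the data.

- The clique selects $s$ of the $K$ groups.
- The points of these groups receive $J-1$ further partitions, each as strong as the first.
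- If the clique is undetectable, an efficient estimator must still find the original groups.
- The $J$ partitions are exchangeable, so it cannot favour the original one.

*Origin of the ingredients.* The last step is an indistinguishability argument in the style of Le Cam, and competing planted solutions appear in semirandom lower bounds such as Steinhardt [2017]. Two partitions of the same set form a *trade* in design theory. Encoding hidden indices by known linear maps, followed by noise completion, is in the spirit of Brennan and Bresler [2020]. Bresler and Harbuzova [2025] use Gram–Schmidt methods to relate spiked covariance and Wigner models.

Below, $C$ denotes constants that may depend on $J$ and other fixed parameters, but not on $n$.

## Generating the mixture row by row

For a strictly lower triangular $B\in\mathbb R^{n\times n}$ and $v\in[1,2]^n$, let $\mathrm{AR}(B,v)$ be the law of the matrix $X$ with rows

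$$X_a=\sum_{b<a}B_{ab}X_b+\sqrt{v_a}\,W_a,\qquad W_a\underset{ind}{\sim}\mathcal N(0,I_p).$$

Suppose $\varepsilon\le1$. For $b<a$, define

$$t_a:=\#\{b'<a:k_{b'}=k_a\},\qquad h(t):=\frac{\varepsilon}{1+t\varepsilon},$$

$$B^0_{ab}:=h(t_a)\mathbf 1\{k_a=k_b\},\qquad v^0_a:=1+h(t_a).$$

### Lemma 1

1. Given the labels, model $(\alpha)$ is $\mathrm{AR}(B^0,v^0)$.
2. If $|B|_{op}\le1/2$, then $|X|_{op}\le3|W|_{op}$, and for any $(B',v')$,
$$\mathrm{KL}\big(\mathrm{AR}(B,v)\,\|\,\mathrm{AR}(B',v')\big)\le4p\,|B-B'|_F^2+p\,|v-v'|_2^2. \tag{6}$$

*Proof.* Given $t$ points of a group, its centre is Gaussian, with mean $h(t)$ times their sum and covariance $h(t)I_p$. This proves the first statement.

For the second, write $X=(I-B)^{-1}\operatorname{diag}(\sqrt v)\,W$. This gives the norm bound, and shows that the columns of $X$ are centred with covariance at most $8I$. By the chain rule, row $a$ contributes to the divergence

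$$\frac1{2v'_a}\mathbf E\Big|\sum_b(B-B')_{ab}X_b\Big|_2^2+\frac p2\Big(\frac{v_a}{v_a'}-1-\log\frac{v_a}{v_a'}\Big).$$

The first term is at most $4p\sum_b(B-B')_{ab}^2$. For the second, use $x-1-\log x\le(x-1)^2$ on $[1/2,2]$. $\square$

## $(\beta)$ - Model with $J$ partitions

Fix $J\ge2$ and a set $S\subset[K]$ of size $s$ containing $1$. Draw the labels $k_a$ as in $(\alpha)$, and let $A:=\{a:k_a\in S\}$.

- Set $k_a^1:=k_a$.
- For $a\in A$, draw $k_a^2,\dots,k_a^J$ independently and uniformly in $S$.
- For $a\notin A$, set $k_a^j:=k_a$ for all $j$.

Write $G_k^j:=\{a:k_a^j=k\}$, and let

$$q:=1-(1-1/s)^{J-1},\qquad\kappa:=\frac q{1-q},\qquad\bar h_a:=h\Big(\frac{a-1}K\Big).$$

For large $s$ we have $\kappa\le2J/s\le1$. For $a,b\in A$, put $f_{ab}:=1$ if $k_a^j=k_b^j$ for some $j$, and $f_{ab}:=-\kappa$ otherwise.

Given the labels, the data have law $\mathrm{AR}(B^*,v^*)$, where

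$$B^*_{ab}:=\bar h_af_{ab}\quad(a,b\in A,\ b<a),\qquad v_a^*:=1+\bar h_a\quad(a\in A).$$

All other entries are those of $B^0$ and $v^0$.

NB: simply adding a second centre to the points of $A$ would not work. It would raise the total squared norm of a group by about $m\Delta^2/2$, against fluctuations of order $\sqrt{mp}$, and so reveal $S$ just above the rate (1). This is the diagonal bias that corrected K-means removes. The autoregressive form adds correlations without that first-order change in the norms.

### Lemma 2 (no estimator can choose between the partitions)

Suppose $s\to\infty$. Under $(\beta)$, for every estimator and uniformly in $S$,

$$\mathbf P(G_1\text{ is }\delta\text{-captured})\le\frac4{J\delta^3}+o(1).$$

*Proof.* The joint law of the labellings and the data is invariant under permuting the $J$ labellings. It is also invariant under applying a permutation of $S$ to any one of them. Hence the $Js$ sets $G_k^j$, $j\in[J]$, $k\in S$, all have the same probability of being captured.

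By Bernstein's inequality, with high probability,

$$|G_k^j|\le2m\quad\text{for all }j,k,\qquad|G_k^j\cap G_{k'}^{j'}|\le\frac{2m}s+C\log n\quad\text{for }j\ne j',\ k,k'\in S. \tag{7}$$

On this event $|A|\le2sm$, and any two of the $Js$ sets share $o(m)$ points.

A part that captures one of these sets has at least $\delta m$ points in $A$. There are therefore at most $2s/\delta$ such parts. A part capturing $\lfloor2/\delta^2\rfloor+1$ of the sets would have at least $2m/\delta-o(m)$ points, which exceeds $m/\delta$.

So at most $4s/\delta^3$ sets are captured. Take expectations and divide by $Js$. $\square$

## $(\gamma)$ - Intermediate testing problem

Let $\mathcal U:=[N]\times[Q]\times[R]$. For every unordered pair $x,x'\in\mathcal U$ with different first coordinates, observe

$$Y_{xx'}=\mathbf 1\{x,x'\in H\}+\tau\xi_{xx'},\qquad\xi_{xx'}\underset{ind}{\sim}\mathcal N(0,1).$$

- *Null case:* $H=\emptyset$.
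- *Planted case:* $H=\{(i,c,z_c):i\in S,\ c\in[Q]\}$, for some $S\subset[N]$ of size $s$ containing $1$ and some $z_1,\dots,z_Q\in[R]$.

### Proposition 3

Let $Q,R\le n$, $s\to\infty$ and $s\le N\le\min(n,p)/m$. Put $L:=m/Q+R+\log n$, and assume

$$\theta\tau\Big(1+\frac L{\sqrt s}\Big)\log^2n\to0,\qquad\frac{s\,m^3\theta^4\log n}p\to0. \tag{8}$$

If clustering in $(\alpha)$ is not hard, then some polynomial-time test for $(\gamma)$ has advantage bounded away from $0$ for infinitely many $n$, uniformly over the planted sets $H$.

We use two standard operations.

- **Noise completion.** If $Y\sim\mathcal N(y,\tau^2I)$ and $|\Phi|_{op}\le\omega$, then adding an independent $\mathcal N(0,\tau^2(\omega^2I-\Phi\Phi^T))$ to $\Phi Y$ gives $\mathcal N(\Phi y,\tau^2\omega^2I)$.
- **Bits to Gaussians** [Ma and Wu, 2015; Brennan et al., 2018]. For every $C'$, there are $\tau_0=O(\sqrt{\log n})$ and an efficient random map with the following property. It sends the bit $1$ to $\mathcal N(1,\tau_0^2)$ and a uniform bit to $\mathcal N(0,\tau_0^2)$, each within $n^{-C'}$ in total variation.

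### The reduction

Suppose an efficient estimator $\delta$-captures an expected fraction at least $w>0$ of the groups, for infinitely many $n$. Fix $J\ge16/(w\delta^3)$.

**Step 1: labels and templates.** Independently and uniformly, draw for each $a\in[n]$ a label $k_a\in[K]$, an index $c_a\in[Q]$, and templates $\ell_a(z)\in[s]^{J-1}$ for $z\in[R]$. Call $a$ *active* if $k_a\le N$.

For $\ell,\ell'\in[s]^{J-1}$, let $\varphi(\ell,\ell'):=1$ if they agree in some coordinate, and $\varphi(\ell,\ell'):=-\kappa$ otherwise. For uniform $\ell$ and any fixed $\ell'$,

$$\mathbf E_\ell\,\varphi(\ell,\ell')=0,\qquad\mathbf E_\ell\,\varphi(\ell,\ell')^2=\kappa. \tag{9}$$

**Step 2: pairwise coefficients.** For active $b<a$ with $k_a\ne k_b$, set

$$(\Phi Y)_{ab}:=\sum_{z,z'\in[R]}\varphi\big(\ell_a(z),\ell_b(z')\big)\,Y_{(k_a,c_a,z),(k_b,c_b,z')}.$$

For active $b<a$ with $k_a=k_b$, set $(\Phi Y)_{ab}:=0$. Lemma 4, proved after the references, shows that with high probability

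$$|\Phi|_{op}\le\omega:=C(1+L/\sqrt s)\log^2n. \tag{10}$$

Reject if (10) fails. Otherwise, noise completion gives independent variables $M_{ab}\sim\mathcal N(\bar M_{ab},\tau^2\omega^2)$, where $\bar M:=\Phi\,\mathbf E[Y]$.

**Step 3: data.** Generate $X_1,\dots,X_n$ in order. For inactive $a$, follow the rule of $\mathrm{AR}(B^0,v^0)$. For active $a$, set

$$X_a:=\sum_{b<a}B^0_{ab}X_b+\bar h_a\sum_{b<a,\ b\text{ active}}M_{ab}X_b+W'_a,$$

where $W'_a$ is a fresh centred Gaussian vector with covariance

$$v^0_aI_p-\bar h_a^2\tau^2\omega^2\sum_{b<a,\ b\text{ active}}X_bX_b^T. \tag{12}$$

Reject if (12) is not positive semidefinite.

**Step 4: test.** Run the estimator on $X$. Accept if it $\delta$-captures $G_1$.

### Proof of Proposition 3

Fix $H$, and condition on the draws of Step 1.

*The mean of $M$.* In the null case $\bar M=0$. In the planted case, identify $[s]$ with $S$ and put $(k_a^2,\dots,k_a^J):=\ell_a(z_{c_a})$ for $a\in A$. These labellings have exactly the law required in $(\beta)$. Only the term $(z,z')=(z_{c_a},z_{c_b})$ can contribute to the mean of $(\Phi Y)_{ab}$, so

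$$\bar M_{ab}=f_{ab}\,\mathbf 1\{a,b\in A,\ k_a\ne k_b\}.$$

*The law of $X$.* The noise in row $a$ of $M$ is independent of $X_1,\dots,X_{a-1}$. Its contribution to the covariance of $X_a$ is precisely the matrix subtracted in (12). Hence, until the first rejection, Step 3 can be coupled to coincide with $\mathrm{AR}(B,v^0)$, where

$$B_{ab}:=B^0_{ab}+\bar h_a\bar M_{ab},$$

and $\bar M$ is extended by zero to inactive points.

We now work on the event where (10) holds, all groups have size at most $2m$, (7) holds in the planted case, and

$$\max_a\big|t_a-(a-1)/K\big|\le C\sqrt{m\log n}. \tag{13}$$

By Bernstein's inequality and Lemma 4, this event has probability $1-o(1)$.

*Rejection in Step 3 is unlikely.* Every row and column of $B$ has $\ell_1$ norm at most $\varepsilon(2Jm+2\kappa sm)\le6J\varepsilon m$. Since $m\le p$, the second part of (8) gives

$$(\varepsilon m)^4\le\frac{\theta^4m^4}{p^2}\le\frac{sm^3\theta^4}p\to0.$$

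Thus $|B|_{op}\le1/2$ for large $n$.

The matrix $B$ does not link active to inactive points, and there are at most $2Nm\le2p$ active points. By Lemma 1 and the usual bound on the norm of a Gaussian matrix, their rows have operator norm at most $12\sqrt p$ with high probability. As $\bar h_a\le\theta/(2\sqrt p)$, the matrix subtracted in (12) then has norm at most $36(\theta\tau\omega)^2$. This tends to $0$ by (8), so Step 3 rejects with probability $o(1)$.

*Null case.* Here $B=B^0$. By Lemma 1, the labels and data are within $o(1)$ of model $(\alpha)$ in total variation. All groups play the same role in $(\alpha)$, so the test accepts with probability at least $w-o(1)$ for infinitely many $n$.

*Planted case.* The matrices $B$ and $B^*$ differ only at entries $(a,b)$ with $a\in A$, $b<a$ and $k_a=k_b$. The difference there is $h(t_a)-\bar h_a$, which also equals $v^0_a-v_a^*$. Since $|h'|\le\varepsilon^2$, (6) and (13) give

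$$\mathrm{KL}\big(\mathrm{AR}(B,v^0)\,\|\,\mathrm{AR}(B^*,v^*)\big)\le Cp\cdot sm\cdot m\cdot\varepsilon^4m\log n\le C\,\frac{sm^3\theta^4\log n}p\to0.$$

By Pinsker's inequality, the labellings and data are within $o(1)$ of model $(\beta)$, uniformly in $H$. By Lemma 2, the test accepts with probability at most $w/4+o(1)$. Its advantage is therefore at least $w/2$ for infinitely many $n$. $\square$

## From planted clique: proof of Theorem 1

We may assume $\eta<1/4$. Take

$$N:=\lfloor n_0/m\rfloor,\qquad s:=\lfloor N^{1/2-\eta}\rfloor,\qquad Q=R=1.$$

Since $m^3\le n_0$, both $N$ and $s$ grow polynomially with $n$.

**Putting vertex $1$ in the clique.** Start from a (PC) instance on $\lfloor N/4\rfloor$ vertices with clique size $s-1$. Build a graph on $[N]$ as follows.

- Draw the edges at vertex $1$ uniformly. With high probability it has at least $N/4$ neighbours.
- Embed the instance in this neighbourhood by a uniformly random injection.
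- Draw all other edges uniformly.

In the null case, the result is within $o(1)$ of $G(N,1/2)$.

In the planted case, compare it with $G(N,1/2)$ carrying a clique on a uniform $s$-set $S\ni1$. Given the degree of vertex $1$, the two laws coincide, provided this degree is at least $N/4$. The degree has law $\mathrm{Bin}(N-1,1/2)$ in the first case and $s-1+\mathrm{Bin}(N-s,1/2)$ in the second. These laws are at total variation distance $O(s/\sqrt N)=o(1)$.

Mapping each edge to a Gaussian now yields $(\gamma)$, within $o(1)$ in total variation, with $\tau=O(\sqrt{\log n})$.

**Checking (8).** We have $L\le2m$ for large $n$. Condition (4) gives

$$\theta\le\frac{\min\{1,\sqrt s/m\}}{\log^3n}.$$

The first quantity in (8) is thus $O(\log^{-1/2}n)$. Using $\min\{1,x\}^4\le x^2$, the second is at most

$$\frac{s^2m}{p\log^{11}n}\le\frac{Nm}{p\log^{11}n}\to0.$$

If clustering were not hard, Proposition 3 would contradict (PC). The last statement of the theorem follows by applying (4) with a smaller $\eta$. $\square$

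## From hypergraphs: proof of Theorem 2

When the groups are large, a pair of groups carries more signal than one edge can supply. We therefore use a second part of the clique to hide which templates are in force.

Fix a small $\rho>0$; the constants in exponents $O(\rho)$ below are absolute. Set

$$D:=\lceil n^\rho\rceil,\qquad r:=\lceil D^{1+\rho}\rceil,\qquad d:=\lceil2/\rho\rceil.$$

Then $Dr=n^{O(\rho)}$ and $(r/D)^d=n^{O(\rho)}$. Take an (HPC) instance with $3D$ parts of size $r$. Divide its parts into three classes of $D$ parts, called *outer*, *inner* and *spare*. Map each hyperedge indicator to a Gaussian.

**Sets of at most $d$ vertices.** Let $V$ be a set of $d-j$ outer or inner vertices. Sum the variables of the hyperedges $V\cup V'$ over all $j$-sets $V'$ of spare vertices, and divide by $\binom Dj$.

Exactly $\binom Dj$ of these sets $V'$ lie in the planted clique. The result is thus Gaussian with mean $\mathbf 1\{V\subset\text{clique}\}$, or mean $0$ in the null case. Its variance is

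$$\tau_0^2\,\binom{Dr}j\Big/\binom Dj^2\le C\tau_0^2\,(r/D)^d=n^{O(\rho)}.$$

Different sets $V$ use disjoint hyperedges, so these variables are independent given the clique.

**Indices.** Let $\nu$ and $\nu'$ be the largest integers with $(Dr)^\nu\le g^2/2$ and $(Dr)^{\nu'}\le m$. Since $g\ge n^{c_0/3}$, both are at least $1$ for small $\rho$. Both are at most $1/(2\rho)$, so $2(\nu+\nu')\le d$.

- Let $i\in[N]$ index the $\nu$-tuples of outer vertices, together with the empty tuple, which gets index $1$. Thus $N=(Dr)^\nu+1$.
- Let $(c,z)$ index the $\nu'$-tuples of inner vertices. Here $c$ lists their parts and $z$ their positions within these parts. Thus $Q=D^{\nu'}$ and $R=r^{\nu'}$.

For $x=(i,c,z)$, let $V(x)$ be the set of vertices occurring in the two tuples. Put $H:=\{x:V(x)\subset\text{clique}\}$. The clique has one vertex in each part, so $H$ has the planted form in $(\gamma)$, with $s=D^\nu+1$.

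To the pair $\{x,x'\}$, assign the variable built for $V(x)\cup V(x')$. Each variable is assigned to a bounded number of pairs. Noise completion therefore gives independent entries with a common variance. We obtain $(\gamma)$, within $o(1)$ in total variation, with $\tau=n^{O(\rho)}$.

**Checking (8).** We have $N\le g^2\le\min(n,p)/m$. By maximality of $\nu$ and $\nu'$, and since $(r/D)^d=n^{O(\rho)}$,

$$g\,n^{-O(\rho)}\le s\le g,\qquad R\le m/Q\le\sqrt m\;n^{O(\rho)}.$$

Moreover $s\ge D\to\infty$. Since $g\le m$,

$$\tau(1+L/\sqrt s)\log^2n\le n^{O(\rho)}\sqrt{m/g}.$$

Condition (5) reads $\theta\le n^{-\eta}\sqrt{g/m}$. The first part of (8) therefore holds when $\rho$ is small compared with $\eta$. For the second part,

$$\frac{sm^3\theta^4\log n}p\le n^{-4\eta}\,\frac{g^3m}p\,\log n\to0.$$

The whole reduction runs in time polynomial in $n$, hence polynomial in $Dr$. If clustering were not hard, Proposition 3 would contradict (HPC).

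Finally, $p\ge n\sqrt K$ means $(p/m)^{1/3}\ge\sqrt K$. In that case $g=\min\{m,\sqrt K\}$, which gives the last statement. $\square$

## What is left open?

For $K\le\sqrt n$ and $p\ge n\sqrt K$, Theorem 2 shows under (HPC) that the factor $K$ in (2) cannot be lowered to $K^{3/4-\eta}$ in polynomial time. In particular, the statistical rate (1) is out of reach.

We do not prove that the factor $K$ itself is necessary, as the low-degree bounds predict. Under (PC) alone, our bound gives a gap only when $m$ is polynomially smaller than $\min(n,p)^{1/3}$.

## Norm of the encoding map in (10)

### Lemma 4

In the setting of Proposition 3, $|\Phi|_{op}\le C(1+L/\sqrt s)\log^2n$ with probability $1-o(1)$.

*Proof.* We use the matrix Bernstein inequality [Tropp, 2012] in the following form. Let $T_i$ be independent centred matrices of dimensions polynomial in $n$, with $|T_i|_{op}\le\lambda$. Suppose $\sum_i\mathbf E\,T_iT_i^T$ and $\sum_i\mathbf E\,T_i^TT_i$ have norm at most $\sigma^2$. Then, for any fixed $C'$, with probability at least $1-n^{-C'}$,

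$$\Big|\sum_iT_i\Big|_{op}\le C\big(\sigma\sqrt{\log n}+\lambda\log n\big).$$

Call *cell* the set of active points with a given value of $(k_a,c_a)$. With high probability every cell has at most $CL$ points. Condition on the cells.

Apart from zero rows, $\Phi$ is block diagonal, with one block for each pair of cells $\mathcal A,\mathcal B$ from different groups. There are polynomially many blocks, so it suffices to bound one of them with failure probability $n^{-C'}$.

For $\ell\in[s]^{J-1}$, let $F(\ell)$ be the matrix with entries $\varphi(\ell,\ell_b(z'))$, for $b\in\mathcal B$ and $z'\in[R]$. The block equals

$$\sum_{a\in\mathcal A,\ z\in[R]}e_ae_z^T\otimes F(\ell_a(z)). \tag{14}$$

*Size of the summands.* By (9), the entries of $F(\ell)$ are independent, centred, bounded by $1$, and of variance $\kappa$. Bernstein's inequality and a union bound over $\ell$ give

$$\max_\ell|F(\ell)|_{op}\le C\big(\sqrt{\kappa L\log n}+\log n\big). \tag{15}$$

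*Variance of the summands.* Let $\psi_{bz'}$ be the vector with coordinates $s^{-(J-1)/2}\varphi(\ell,\ell_b(z'))$, indexed by $\ell$. By (9), these vectors are independent, centred, and of squared norm $\kappa$. Moreover,

$$\mathbf E_\ell\,F(\ell)F(\ell)^T=\Psi\Psi^T,\qquad\Psi:=\sum_{b,z'}e_b\,(e_{z'}\otimes\psi_{bz'})^T.$$

Bernstein's inequality applies to $\Psi$ with $\lambda=\sqrt\kappa$ and $\sigma^2\le C\kappa L$. Since $L\ge\log n$, it yields

$$\big|\mathbf E_\ell\,F(\ell)F(\ell)^T\big|_{op}\le C\kappa L\log n. \tag{16}$$

Exchanging the roles of $b$ and $z'$ gives the same bound for $\mathbf E_\ell\,F(\ell)^TF(\ell)$.

*Conclusion.* Condition on templates of $\mathcal B$ satisfying these bounds. The summands in (14) are then independent, and centred by (9). Their norms are bounded by (15), and (16) gives $\sigma^2\le C\kappa L^2\log n$. The block therefore has norm at most

$$C\sqrt\kappa\,L\log n+C\big(\sqrt{\kappa L\log n}+\log n\big)\log n\le C(1+L/\sqrt s)\log^2n,$$

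where we used $\kappa\le2J/s$. $\square$
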